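# A Short Proof of the Anonymous Pricing Guarantee for Value Maximizers

Claude

*Autonomous unpublished manuscript*

## Abstract

Deng, Mirrokni and Zhang [2022] proved that a seller who offers half the expected maximum value to ROI-constrained value maximizers collects a $\frac12(1-1/e)$ fraction of the optimal welfare as revenue. We prove this theorem in a few lines, with the same price, constant and assumptions. The proof adds up one inequality per buyer, and needs neither an auxiliary price nor an ex-ante relaxation. Integrating the same inequality over prices shows that some anonymous price collects a $0.378$ fraction.

## 1 Introduction

Many advertisers leave their bidding to automated agents. Such an agent typically buys as much value as it can, provided that on average the value covers the payments. These agents are called return-on-investment (ROI) constrained value maximizers. Unlike a utility maximizer, a value maximizer will buy at a loss, paying for it with the gains from other purchases.

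**Anonymous posted prices.** One of the easiest ways to sell an item is to announce a single price and serve the first buyer who accepts. With utility maximizers, the price $\frac12\mathbb{E}[\max_i v_i]$, where $v_i$ is buyer $i$'s value, secures half the optimal welfare [Kleinberg and Weinberg, 2012]. The main theorem of Deng et al. [2022] says that with value maximizers, this "usual price" earns a $\frac12(1-1/e)$ fraction of the optimal welfare as revenue.

**The existing analysis.** Their proof is indirect. It introduces a second price, at which the acceptance probabilities sum to one. It then bounds the welfare by an ex-ante relaxation, which gives each buyer a winning probability and a matching quantile. The buyers are split into two groups, and a separate argument compares each group's contribution with the second price. Finally, monotonicity of demand carries the conclusion back to the usual price. This suggests a question: *can the guarantee be read directly from the buyers' behavior at the price that is actually posted?*

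### 1.1 Our Results

We show that it can, and obtain a new proof of the following result.

**Theorem 1** (Informal Version of Theorem 2). *The usual price sells the item with probability at least $1-1/e$, and so earns a $\frac12(1-1/e)$ fraction of the optimal welfare.*

The idea is as follows. At the usual price $p$, the optimal welfare is $2p$, so the values above $p$ have expected total at least $p$. Value maximizers accept all such values. Unless one of them always accepts, each is willing to spend, in expectation, all the value they accept. The total they are willing to spend is therefore at least $p$, which means that the expected number of willing buyers is at least one.

As a by-product, the same reasoning gives a better ratio when the seller may optimize the price.

**Proposition 1** (Informal Version of Proposition 3). *Some anonymous price earns at least a $0.378$ fraction of the optimal welfare.*

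### 1.2 Further Related Work

**Pricing for value maximizers.** The closest work is Deng et al. [2022], and we keep two of its ingredients. One is the observation that a buyer's ROI constraint binds unless the buyer always accepts. The other is the standard passage from one expected acceptance to a sale probability of $1-1/e$. Our contribution is the direct link between the two, which replaces all the steps listed above.

Jiang and Skoulakis [2026] show that the *best* anonymous price earns a $1/e$ fraction of the optimal revenue, even in mixed populations of value maximizers and regular utility maximizers. They transform each value maximizer into a regular utility maximizer, pass to the ex-ante relaxation, and invoke the solution of an extremal problem by Alaei et al. [2019]. That route relies on a substantial outside theorem and does not analyze the usual price. Kroll and Reiffenhäuser [2026] prove welfare guarantees for posted prices in a different model, where the ROI constraint holds in every realization.

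**Prophet inequalities.** Bounding a maximum by a threshold plus the individual contributions above it is a classical device; see Samuel-Cahn [1984]. Kleinberg and Weinberg [2012, Section 3.1] apply it at half the expected maximum. We borrow this device, and use it to bound acceptance probabilities rather than buyers' surplus.

## 2 Preliminaries

**Basic setup.** The model is that of Deng et al. [2022]. There is one item, and there are $n$ buyers with independent nonnegative values $v_i\sim D_i$. The optimal welfare is $\mathrm{OPT}=\mathbb{E}[\max_i v_i]$. We assume $0<\mathrm{OPT}<\infty$, since otherwise the theorem is trivial or its price is undefined. As in their paper, distributions are non-atomic by default. Appendix A shows that our results also hold with atoms.

**ROI-constrained value maximizers.** Given a price $p>0$, a buyer with value $v\sim D$ chooses an acceptance rule $x$ to

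$$\text{maximize}\quad \mathbb{E}[v\,x(v)]\qquad\text{subject to}\quad \mathbb{E}[v\,x(v)]\ge p\,\mathbb{E}[x(v)].$$

The buyer therefore lowers the acceptance threshold as far as the constraint allows, and accepts exactly when $v$ is at least

$$\theta(D,p)=\inf\{t\ge 0 : \mathbb{E}[v\mid v\ge t]\ge p\}.$$

Here $t$ ranges over numbers with $\Pr[v\ge t]>0$, and $\inf\emptyset=\infty$.

**Seller's revenue.** Let $q_i=\Pr[v_i\ge\theta(D_i,p)]$ be the probability that buyer $i$ is willing to accept $p$. In any order of arrival, the item sells exactly when some buyer is willing. The expected revenue is thus

$$\mathrm{Rev}(p)=p\Big(1-\prod_i(1-q_i)\Big).$$

## 3 Posted Pricing with an Anonymous Price

### 3.1 A Direct Analysis of the Usual Price

The following is Theorem 4 of Deng et al. [2022].

**Theorem 2.** *For all $n$ and $D_1,\dots,D_n$, the price $p=\frac12\mathrm{OPT}$ satisfies*

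$$\mathrm{Rev}(p)\ge\frac12\Big(1-\frac1e\Big)\mathrm{OPT}.$$

We need one fact about a single buyer.

**Lemma 1.** *At any price $p>0$, if $q_i<1$, then $\mathbb{E}\big[v_i\,\mathbb{I}[v_i>p]\big]\le p\,q_i$.*

*Proof.* Assume $\Pr[v_i>p]>0$, since otherwise the left side is zero. The threshold $\theta=\theta(D_i,p)$ is positive because $q_i<1$, and is at most $p$ because $\mathbb{E}[v_i\mid v_i\ge p]\ge p$. For $0\le t<\theta$, the definition of $\theta$ gives $\mathbb{E}[v_i\mid v_i\ge t]<p$, so

$$\mathbb{E}\big[v_i\,\mathbb{I}[v_i>p]\big]\le\mathbb{E}\big[v_i\,\mathbb{I}[v_i\ge t]\big]\le p\Pr[v_i\ge t].$$

Now let $t$ increase to $\theta$. $\square$

*Proof of Theorem 2.* If some $q_i=1$, the item always sells and $\mathrm{Rev}(p)=\frac12\mathrm{OPT}$. Otherwise, since the largest value is either at most $p$ or one of the values above $p$, Lemma 1 gives

$$2p=\mathbb{E}\big[\max_i v_i\big]\le p+\sum_i\mathbb{E}\big[v_i\,\mathbb{I}[v_i>p]\big]\le p+p\sum_i q_i .$$

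Hence $\sum_i q_i\ge1$, and $\prod_i(1-q_i)\le e^{-\sum_i q_i}\le 1/e$. So $\mathrm{Rev}(p)\ge(1-1/e)\,p$. $\square$

**Tightness of analysis.** The shorter argument loses nothing, because Deng et al. [2022, Proposition 5] showed that the constant is optimal for this price.

**Proposition 2.** *For every $c>0$, some instance has $\mathrm{Rev}(\frac12\mathrm{OPT})\le\frac12(1-1/e+c)\,\mathrm{OPT}$.*

Their example has one buyer whose value is just below the price, and many buyers with rare, very large values. On it, every inequality in the proof of Theorem 2 is nearly an equality. For completeness, Appendix A checks a non-atomic version.

### 3.2 A By-product for the Best Price

Lemma 1 holds at every price. Using it at all high prices together yields the next bound, which is proved in Appendix A.

**Proposition 3.** *For all $n$ and $D_1,\dots,D_n$,*

$$\sup_{p>0}\mathrm{Rev}(p)\ge\frac{\mathrm{OPT}}{1+\pi^2/6}>0.378\cdot\mathrm{OPT}.$$

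The ROI constraints prevent any mechanism from earning more than $\mathrm{OPT}$. So when all buyers are value maximizers, this improves on the ratio $1/e\approx0.368$ of Jiang and Skoulakis [2026]. It does not cover their mixed populations.

The idea of treating the best anonymous revenue as a constraint at every price comes from Alaei et al. [2019]. The constant $\pi^2/6$ also arises when anonymous reserves are compared with anonymous prices for utility maximizers [Jin et al., 2019].

## 4 Conclusion and Future Work

The guarantee of the usual price follows from one property of value maximizers: a buyer who sometimes declines is willing to spend, in expectation, at least the part of their value that comes from realizations above the price. It would be interesting to know whether a similar property gives short proofs of revenue guarantees with several heterogeneous items, where one ROI constraint ties different purchases together.

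## A Omitted Proofs

**Distributions with atoms.** With atoms, a buyer may need to randomize at the threshold. Rules then take values in $[0,1]$, buyers randomize independently, and $q_i=\mathbb{E}[x(v_i)]$ for buyer $i$'s rule $x$. Among optimal rules, a buyer uses one that accepts most often. This is the convention in footnote 4 of Deng et al. [2022].

Some such convention is necessary. If each value is $1$ with probability $\varepsilon$ and $0$ otherwise, then accepting only at value $1$ is optimal, and the item then sells with probability at most $n\varepsilon$.

The threshold formula was used only to prove Lemma 1, so only that lemma needs checking.

*Proof of Lemma 1 with atoms.* The buyer's rule $x$ equals $1$ almost surely on $\{v_i>p\}$. Otherwise, raising it to $1$ there would preserve the constraint and increase the value.

If $q_i<1$, the constraint also binds. Otherwise, for small $\delta>0$, the rule $x+\delta(1-x)$ would be feasible, obtain at least as much value, and accept more often. Hence

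$$\mathbb{E}\big[v_i\,\mathbb{I}[v_i>p]\big]\le\mathbb{E}[v_i\,x(v_i)]=p\,q_i.\qquad\square$$

*Proof of Proposition 2.* Fix an integer $k\ge3$ and a small $\varepsilon>0$. One buyer has value $k-1$. Each of $k$ further buyers has value $1/\varepsilon$ with probability $\varepsilon$, and $0$ otherwise. To remove the atoms, add independent uniform noise from $[0,\varepsilon]$ to every value.

When $1/\varepsilon\ge k-1$, the optimal welfare is within $\varepsilon$ of

$$(1-\varepsilon)^k(k-1)+\frac{1-(1-\varepsilon)^k}{\varepsilon},$$

which tends to $2k-1$ as $\varepsilon\to0$. So for small enough $\varepsilon$, the price $p=\frac12\mathrm{OPT}$ exceeds $(1+\varepsilon)(k-1)$.

The first buyer's value is then always below $p$, so that buyer never accepts. For each other buyer, the ROI constraint gives $p\,q_i\le\mathbb{E}[v_i]\le1+\varepsilon$, so $q_i\le1/(k-1)$. Therefore

$$\mathrm{Rev}(p)\le\frac12\left(1-\Big(1-\frac1{k-1}\Big)^k\right)\mathrm{OPT}.$$

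The coefficient tends to $\frac12(1-1/e)$ as $k\to\infty$. $\square$

*Proof of Proposition 3.* Let $R=\sup_{p>0}\mathrm{Rev}(p)$ and $M=\max_i v_i$. Theorem 2 gives $R>0$. The ROI constraints give $\mathrm{Rev}(p)\le\sum_i p\,q_i\le\sum_i\mathbb{E}[v_i]$, so $R<\infty$.

At any price $p>R$, the inequality $\mathrm{Rev}(p)\le R$ implies

$$0<1-\frac Rp\le\prod_i(1-q_i)\le e^{-\sum_i q_i}.$$

In particular every $q_i<1$, and Lemma 1 gives

$$\mathbb{E}\big[M\,\mathbb{I}[M>p]\big]\le\sum_i\mathbb{E}\big[v_i\,\mathbb{I}[v_i>p]\big]\le p\sum_i q_i\le-p\ln\Big(1-\frac Rp\Big).$$

Multiply by $R/p^2$ and integrate over $p>R$. On the left, exchange the integral with the expectation (the integrand is nonnegative) and use

$$\int_R^\infty M\,\mathbb{I}[M>p]\,\frac{R}{p^2}\,dp=\max\{M-R,0\}\ge M-R.$$

On the right, substitute $s=R/p$. The result is

$$\mathrm{OPT}-R\le R\int_0^1\frac{-\ln(1-s)}{s}\,ds=R\sum_{j\ge1}\frac1{j^2}=\frac{\pi^2}{6}R.\qquad\square$$
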